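# The Price of Context-Independent Exploration in Pseudo-1d Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In pseudo-1d bandit convex optimization, a learner sees a context, plays a scalar prediction, and observes one value of an unknown convex loss. For $d$-dimensional linear predictors, the optimal regret after $T$ rounds is $\tilde\Theta(\min(\sqrt{dT},T^{3/4}))$. We ask how much is lost when the exploration noise added to the prediction cannot depend on the context. With Gaussian or other light-tailed noise, an adaptive adversary forces regret $\Omega(T^{3/4})$ already for $d=2$, whatever the update rule. With a Cauchy-like tail, the regret drops to $\tilde O(d^{1/6}T^{2/3})$ for $d\le\sqrt T$, and no noise law does better. More generally, if the context may select one of $k$ noise laws, the minimax regret is $\sqrt{dT}\,(\sqrt T/d)^{1/(k+2)}$, up to one logarithm, for fixed $k<d\le\sqrt T$. For a single law, we also give the minimax rate for general predictor classes. The same rate is optimal for unrestricted learners that pay for moving their prediction.

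## 1 Introduction

Saha, Natarajan, Netrapalli and Jain (2021) introduced pseudo-1d bandit convex optimization (PBCO) to model systems in which a large model sets a single scalar. They showed that the minimax regret is $\min(\sqrt{dT},T^{3/4})$ up to logarithms, using one algorithm for each term.

Their two algorithms differ in two ways. One uses gradient descent and the other uses exponential weights. They also explore differently: the first adds $\pm\delta$ to every prediction, while the second builds a new sampling distribution for every context. Noise of the first kind, which we call *dither*, is easy to add to an existing system. It is also common in reinforcement learning, where Gaussian policies often have a state-independent variance (Schulman et al., 2015). This leads to our question:

*How much does the exploration noise need to know about the context?*

We let the learner compute its prediction in any way it likes, and restrict only the noise. The learner fixes $k$ noise laws before the context arrives and selects one afterwards. The case $k=1$ is context-independent exploration. For fixed $k$ and $k<d\le\sqrt T$, we find the following minimax rates, up to a factor $\log T$.

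| Number of laws | Light-tailed laws | Arbitrary laws |
|---|---|---|
| $1$ | $T^{3/4}$ | $d^{1/6}T^{2/3}$ |
| $2$ | $d^{1/6}T^{2/3}$ | $d^{1/4}T^{5/8}$ |
| $k$ | $\sqrt{dT}\,(\sqrt T/d)^{1/(k+1)}$ | $\sqrt{dT}\,(\sqrt T/d)^{1/(k+2)}$ |

So the $T^{3/4}$ rate of bandit gradient descent is forced by its noise, even in the plane. No fixed number of laws gives $\sqrt T$ regret in every dimension, and a heavy tail is worth exactly one more law. Our contributions are:

1) Lower bounds for every $k$, with no restriction on how feedback is used (Theorem 1).
2) A matching algorithm whose noise laws are fixed in advance (Theorem 2).
3) The rates for one law and general predictor classes (Theorem 6).
4) The minimax regret of PBCO with movement costs, for unrestricted learners and oblivious adversaries (Theorem 8). One heavy-tailed law attains it.

Our results concern regret only. We do not claim polynomial running time.

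**Related Work.** Dither appears in the one-point gradient method of Flaxman et al. (2005). Vemula et al. (2019) and Saha et al. (2021) apply it to a scalar prediction and obtain dimension-free $T^{3/4}$ regret. To our knowledge, this was the best bound for context-independent noise with Lipschitz convex losses. General convex bandit methods (Bubeck et al., 2017), which now reach $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026), perturb the parameter with a learned distribution, so their prediction noise depends on the context. Hu et al. (2016) prove lower bounds for methods that use only the bias and variance of a gradient estimate. A rate of $T^{2/3}$ is familiar from uniform exploration over finitely many actions (Langford and Zhang, 2007) and from switching costs (Dekel et al., 2014). Koren et al. (2017) study movement costs without contexts or convexity.

Our main algorithm builds on the potential view of perturbed leaders (Abernethy et al., 2014) and on the monotonicity argument of Suggala and Netrapalli (2020). Wei (2026) uses adaptive perturbations for linear bandits, and observes that the stability of a perturbed leader scales linearly with the separation between competing actions. We rely on this scaling too. Section 5 uses the gapped dimension of Jia et al. (2025), the tree of learners of Cesa-Bianchi et al. (2017), and the multi-scale random walk of Dekel et al. (2014).

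## 2 Problem Setup and Preliminaries

Until Section 5, parameters $w$ and contexts $x_t$ lie in the Euclidean unit ball of $\mathbb R^d$, and $w$ predicts $\langle w,x_t\rangle$. Each loss $\ell_t:[-1,1]\to[0,1]$ is convex and 1-Lipschitz. The regret is

$$\mathcal R_T=\sup_{\|w\|\le1}\ \mathbb E\sum_{t=1}^T\big[\ell_t(y_t)-\ell_t(\langle w,x_t\rangle)\big].$$

A *noise law* is a distribution on $[-2,2]$ with median $0$. It is *light-tailed* if $\mathbb E\xi^2\le2(\mathbb E|\xi|)^2$. This covers $\pm\delta$, uniform and clipped Gaussian noise of every scale. Replacing $2$ by a larger constant changes only the constants in our bounds.

**PBCO with $k$-dithering.** In round $t$:

1. The learner chooses a menu of $k$ noise laws.
2. The adversary reveals $x_t$.
3. The learner chooses a center $m_t\in[-1,1]$ and a law $\nu_t$ from the menu.
4. The adversary chooses $\ell_t$.
5. A fresh $\xi_t\sim\nu_t$ is drawn. The learner plays $y_t=\mathrm{clip}(m_t+\xi_t)$ and observes $\ell_t(y_t)$.

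Here clip is the projection onto $[-1,1]$. The adversary may randomize, and it sees all earlier moves.

**Remark 1 (The adversary).** If the learner's only randomness is its dither, this is the usual adaptive adversary, who knows the algorithm and the past. Adaptivity is needed for the question to have content. Against an oblivious adversary, a learner could hide context-dependent noise inside $m_t$.

**Notation.** Let $L=2+\ln T$ and $d_*=\min(d,\sqrt T)$. Put $j=k$ if all laws must be light-tailed, and $j=k+1$ otherwise. Define

$$\lambda=(\sqrt T/d_*)^{1/(j+1)},\qquad \epsilon=\lambda\sqrt{d_*/T},\qquad s_*=d_*^{-1/2}.$$

The rates in the table all equal $\epsilon T$. We will use the identities

$$\epsilon\lambda^j=s_*,\qquad \lambda^2d_*=\epsilon^2T.\tag{1}$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Full proofs are in Appendix A.

## 3 A lower bound for dithering

**Theorem 1 (Lower bound).** Let $d_*\ge k+1$. For every $k$-dithering learner there is an adversary, using only unit-norm contexts, for which

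$$\mathcal R_T=\Omega\Big(k^{-3/2}\sqrt{d_*T}\,(\sqrt T/d_*)^{1/(j+1)}\Big).$$

**Proof Sketch.** There are $k+1$ types of context. At type $i$ the best prediction is $\pm s_i$, where $0=s_0<s_1\le\dots\le s_k$. A law that often exceeds $s_i$ is expensive there, because the loss may rise steeply outside $[-s_i,s_i]$. A law narrow enough for type $i-1$ reveals little about the sign at type $i$. Each law therefore suits at most one type, and the adversary presents a type that the menu misses.

## 4 An optimal algorithm for dithering

**Theorem 2 (Upper bound).** For all $k,d,T$, there is a $k$-dithering learner with a fixed menu whose regret is

$$\mathcal R_T=O\Big(L\sqrt{d_*T}\,(\sqrt T/d_*)^{1/(j+1)}\Big).$$

Its noise never exceeds $s_*$ in absolute value.

*Proof.* The claim is $\mathcal R_T=O(L\epsilon T)$. It is trivial unless $96L\epsilon\le1$, which we assume throughout this section. Let $B$ be the ball of radius $1-\epsilon$. Restricting the comparator to $B$ costs at most $\epsilon T$. For $d<\sqrt T$, combine Lemmas 3 and 5. Section 4.2 treats larger $d$. ∎

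**Remark 2.** For $\log T\le d\le T^{0.49}$, Theorems 1 and 2 show that order $\log T/\log\log T$ laws are necessary and sufficient for regret $\tilde O(\sqrt{dT})$.

### 4.1 Regime $d<\sqrt T$: a perturbed leader with a regularized mean

**The menu.** Let $\pi_b$ put mass $1/4$ on each of $\pm b$ and mass $1/2$ on $0$. This law is light-tailed.

- If $j=k$, the menu is $\{\pi_{\epsilon\lambda^i}:0\le i\le j-1\}$.
- If $j=k+1$, it is $\{\pi_{\epsilon\lambda^i}:2\le i\le j-1\}$ together with one *heavy law*. The heavy law has mass $2^{-r-3}$ at each of $\pm2^r\epsilon$, for integers $r\ge0$ with $2^r\le\lambda^2$. Its remaining mass, at least $1/2$, is at $0$.

**The leader.** For a continuous $F:B\to\mathbb R$ and a matrix $\Sigma\succ0$, let $Z\sim N(0,\Sigma)$ and $\mu=\epsilon T$. Define

$$\Psi(F,\Sigma)=\mathbb E\min_{w\in B}\{F(w)+\langle Z,w\rangle\},\qquad 
\Phi(F,\Sigma)=\max_{\theta\in\mathbb R^d}\Big\{\Psi(F+\langle\theta,\cdot\rangle,\Sigma)-\frac{\|\theta\|^2}{2\mu}\Big\}.$$

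At the maximizing $\theta$, the *leader* $W$ is the minimizer of $F(w)+\langle\theta+Z,w\rangle$ over $B$. The minimum value is concave and Lipschitz in $Z$. Hence $W$ is almost surely unique and equals the gradient of that value. The optimality condition for $\theta$ is therefore

$$\theta=\mu\,\mathbb EW.\tag{2}$$

Given a context $x$, set

$$Y=\langle W,x\rangle,\quad m=\mathbb EY,\quad a=\mathbb E|Y-m|,\quad \bar a=\max(a,3\epsilon),\quad \kappa=\sqrt{x^\top\Sigma^{-1}x}.$$

**Algorithm (main ideas).** The learner probes at a distance $b$ below the spread $\bar a$ of the leader. It estimates a slope $G$ and a convexity gap $J$. A term proportional to $J|y-m|$ in the surrogate loss pays for the probing. The quadratic term in $\Phi$ absorbs the slope whenever the spread exceeds $3s_*$. As a result, the menu has to cover only the scales between $\epsilon$ and $s_*$.

> **Algorithm 1.** Set $\eta=\sqrt L\,\epsilon/\lambda^2$, $F=0$ and $\Sigma=I$. In each round:
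>
> 1. Receive $x$ and compute $m,a,\bar a,\kappa$.
> 2. While $\kappa>\eta\bar a$, add $xx^\top/(16L\kappa^2)$ to $\Sigma$ and recompute these quantities.
> 3. Let $b$ be the largest atom in the menu with $b\le\bar a/3$. Let $\nu$ be a law with this atom, preferring $\pi_b$ in a tie.
> 4. Draw $\xi\sim\nu$, play $y=\mathrm{clip}(m+\xi)$, and observe $\ell(y)$.
> 5. For $u\in\{0,\pm b\}$ let $\hat\ell_u=\ell(y)\mathbf 1\{\xi=u\}/\nu(u)$. Set
> $$\hat G=\frac{\hat\ell_b-\hat\ell_{-b}}{2b},\qquad \hat J=\frac{\hat\ell_b+\hat\ell_{-b}}2-\hat\ell_0,\qquad \hat h(z)=\hat Gz+\frac{3\hat J|z|}{\bar a}\mathbf 1\{a\ge3\epsilon\}.$$
> 6. Update $F(w)\leftarrow F(w)+\hat h(\langle w,x\rangle-m)$.

Write $\mathbb E_Y$ for the average over the leader alone, and $\mathbb E_\xi$ for the average over the current noise.

**Lemma 3 (Surrogate loss).** In every round, and for every $y^*\in[-1,1]$,

$$\mathbb E_\xi\,\ell(y)-\ell(y^*)\le\mathbb E_\xi\big[\mathbb E_Y\hat h(Y-m)-\hat h(y^*-m)\big]+2L\epsilon.$$

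Since $\hat J$ can be negative, $F$ need not be convex, and the variance of $Y$ can be far larger than $a^2$. The usual second-order bound for exponential weights would pay for that variance. A perturbed leader pays only for the mean absolute deviation.

**Lemma 4 (Stability).** Let $\tilde F=F+\langle\theta,\cdot\rangle$ with $\theta$ as in (2). For every $\Gamma$-Lipschitz $\phi:\mathbb R\to\mathbb R$,

$$\Psi\big(\tilde F+\phi(\langle\cdot,x\rangle),\Sigma\big)\ge\Psi(\tilde F,\Sigma)+\mathbb E_Y\phi(Y)-22\sqrt L\,\Gamma^2\kappa\bar a\,e^{4L\Gamma^2\kappa^2}.$$

**Lemma 5 (Regret on the surrogates).** For every $w\in B$,

$$\mathbb E\sum_t\big[\mathbb E_Y\hat h_t(Y_t-m_t)-\hat h_t(\langle w,x_t\rangle-m_t)\big]=O(L\epsilon T).$$

### 4.2 Larger $d$: online gradient descent

For $d\ge\sqrt T$ we have $\epsilon=T^{-1/4}$, and we follow Saha et al. (2021). Use the law $\pi_\epsilon$ and the center $m_t=\langle w_t,x_t\rangle$. Update $w_t\in B$ by projected gradient descent on the vectors $\hat G_tx_t$, which have norm at most $2/\epsilon$. The linear regret is $O(\sqrt T/\epsilon)$ (Zinkevich, 2003). By (6) in the appendix, the true regret is larger by at most $O(\epsilon T)$.

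## 5 General predictors and movement costs

Now let $\mathcal F$ be any nonempty class of maps from contexts to $[-1,1]$, and measure regret against $f\in\mathcal F$.

Consider a complete binary tree in which each internal node carries a context and two values $c^-,c^+\in[-1,1]$ with $c^+-c^-\ge s$. The tree is *shattered* if for every path there is an $f\in\mathcal F$ that, at each node on the path, is within $s/16$ of the value the path selects. Let $D(s)$ be the supremum of the depths of shattered trees. This is the gapped version of the sequential fat-shattering dimension due to Jia et al. (2025). Define

$$\rho_p=T\sup_{s\in\{1/2,1/4,\dots\}}\min\Big\{s,\ \big(s^pD(s)/T\big)^{1/(p+2)}\Big\}.$$

**Theorem 6 (General predictors).** Let $p=2$ for light-tailed 1-dithering learners, $p=1$ for arbitrary 1-dithering learners, and $p=0$ for unrestricted learners. The minimax regret is $O(L^{5/2}(\rho_p+1))$. If all predictors vanish at some context $x_0$, it is also $\Omega(\rho_p)$.

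The case $p=0$ is a baseline. Its upper bound is essentially the kernel method of Saha et al. (2021) run on a cover.

**Corollary 7.** Suppose such an $x_0$ exists and $D(s)\asymp s^{-\gamma}$ as $s\to0$. Then the minimax regret is $\tilde\Theta(T^{(r+1)/(r+2)})$ with $r=\max(p,\gamma)$.

So context-independent noise preserves the optimal exponent exactly when $\gamma\ge1$, and light-tailed noise does so exactly when $\gamma\ge2$. For example, 1-Lipschitz functions on $[0,1]$ with $f(0)=0$ have $\gamma=1$. There a heavy tail attains the unrestricted rate $T^{2/3}$, while Gaussian noise incurs $T^{3/4}$.

The rate $\rho_1$ also arises with no restriction on the learner and no adaptivity in the adversary.

**Theorem 8 (Movement costs).** Suppose that for $t\ge2$ the learner also pays $|y_t-y_{t-1}|$, and the comparator pays $|f(x_t)-f(x_{t-1})|$. For every $\mathcal F$, an oblivious adversary can force regret $\Omega(\rho_1/L^{3/2})$ on any learner. A 1-dithering learner achieves $O(L^{5/2}(\rho_1+1))$. For linear predictors the rate is $\tilde\Theta(\min(d^{1/6}T^{2/3},T^{3/4}))$.

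## 6 Conclusions and Future Work

The two known rates for PBCO are the ends of an infinite sequence, indexed by the number of noise laws that the context can choose from. With a single law, a heavy tail improves on $T^{3/4}$ whenever $d$ is polynomially smaller than $\sqrt T$. We leave open the exact logarithmic factors, the rates attainable in polynomial time, and the rates for general classes when $k\ge2$.

## A Proofs

### A.1 Tools for the lower bounds

**Lemma 9 (Wide noise is expensive).** If $0\le s\le1/2$, $|m|\le1$, $\xi$ follows a noise law and $y=\mathrm{clip}(m+\xi)$, then $\mathbb E(|y|-s)_+\ge\frac17\mathbb E(|\xi|-2s)_+$.

*Proof.* Let $u(z)=(|z|-s)_+$. Since $\xi$ has median $0$, we have $|y|\ge|m|$ with probability at least $1/2$. Hence $u(m)\le2\mathbb Eu(y)$. Since $|m+\xi|\le3$, we have $u(m+\xi)\le5u(y)$. Finally, $(|\xi|-2s)_+\le u(m+\xi)+u(m)$. ∎

Let $U$ have density $4\sin^2(2\pi u)$ on $[0,1/2]$.

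**Lemma 10 (Information).** Suppose two finite sequential experiments have the same transition laws, except at certain steps. Such a step draws some $\xi$, with the same law in both experiments, and then reveals a fresh copy of $U$ plus a shift determined by the history and $\xi$. Let $\delta$ be the difference between the two shifts. If $\sum\mathbb E[\delta^2\mid\text{history}]\le S$ along every transcript, then the total variation distance between the experiments is at most $2\pi\sqrt S$.

*Proof.* The square root of the density of $U$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $4\pi^2$. So two shifts differing by $\delta$ have Hellinger affinity at least $1-2\pi^2\delta^2$. We may assume $2\pi^2S<1$. Backward induction, using $(1-u)(1-v)\ge1-u-v$, shows that the two transcripts have affinity $A\ge1-2\pi^2S$. The total variation distance is at most $\sqrt{2(1-A)}$. ∎

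For $c^+-c^-\ge s$ and $\Delta\le s/8$, define

$$\psi_\sigma(y)=\Delta\frac{|y-c^\sigma|}{c^+-c^-},\qquad \sigma\in\{+,-\}.$$

This function is convex and 1-Lipschitz, with values in $[0,1/4]$. It is at least $\Delta/2$ on the side of the midpoint opposite to $c^\sigma$. The difference $\chi=\psi_+-\psi_-$ satisfies

$$|\chi|\le\Delta,\qquad|\chi(y)-\chi(y')|\le2\Delta\min(1,|y-y'|/s).\tag{3}$$

Let $\sigma$ be uniform, and let the transcript laws under the two signs be within total variation distance $\tau$. Then any functions $N^+,N^-\in[0,n]$ of the transcript satisfy

$$\mathbb EN^{-\sigma}\ge\tfrac12\big(\mathbb E[N^++N^-]-n\tau\big).\tag{4}$$

Indeed, conditioning on $\sigma$ changes the mean of each by at most $n\tau/2$.

A *test round* is one in which the adversary draws a fresh $U_t$ and uses the admissible loss

$$\ell_t(y)=\tfrac14+U_t+\psi_\sigma(y)-\psi_\sigma(m_t).$$

**Lemma 11 (Testing).** Suppose a uniform sign $\sigma$ affects a possibly stopped game only through $N\le n$ test rounds. Suppose also that $\mathbb E_\xi\min(1,|\xi_t|/s)^2\le I$ in each of them. Then

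$$\mathbb E\sum_{\text{test rounds}}\psi_\sigma(y_t)\ge\frac\Delta4(\mathbb EN-n\tau),\qquad\tau=4\pi\Delta\sqrt{nI}.$$

*Proof.* By (3), Lemma 10 applies with $S=4n\Delta^2I$. Let $N^+$ and $N^-$ count the test rounds in which $y_t$ is at least, respectively below, the midpoint. The sum is at least $\Delta N^{-\sigma}/2$. Now apply (4). ∎

### A.2 Proof of Theorem 1

**Problem instance construction.** Put $s_0=0$ and $s_i=\lambda^{i-k}s_*/2$ for $1\le i\le k$. By (1), $s_1=\epsilon\lambda/2$ in the light-tailed case, and $s_1=\epsilon\lambda^2/2$ otherwise. Let

$$D=\Big\lfloor\frac{d_*-1}k\Big\rfloor\ge\frac{d_*}{4k},\qquad n=\Big\lceil\frac TD\Big\rceil\le\frac{2T}D,\qquad\Delta=\frac{\epsilon}{256\pi k^{3/2}}.$$

Assign one coordinate to type $0$, and $D$ coordinates to each type $i\ge1$. Each coordinate of $w^*$ of type $i$ equals $s_i$ times an independent uniform sign. Unused coordinates are zero. Then $\|w^*\|^2\le kDs_k^2\le1$.

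Call a law *$i$-wide* if $\mathbb E(|\xi|-2s_i)_+>\epsilon$. Let $i(\nu)$ be the least $i\in\{0,\dots,k\}$ for which $\nu$ is not $i$-wide, or $\infty$ if there is none.

Given the menu, the adversary takes the least $i\in\{0,\dots,k\}$ that differs from $i(\nu)$ for all $k$ laws. It presents the basis vector of the first coordinate of type $i$ that has had fewer than $n$ test rounds. Such a coordinate exists, because $Dn\ge T$ and type $0$ is never tested. The loss depends on the law that the learner then selects.

**Case 1: $i(\nu_t)>i$.** The law is $i$-wide, and the adversary uses $\ell_t(y)=(|y|-s_i)_+$. The comparator pays $0$. By Lemma 9, the learner pays at least $\epsilon/7\ge\Delta/4$ in expectation.

**Case 2: $i(\nu_t)<i$.** The adversary plays a test round with $c^\pm=\pm s_i$, $s=s_i$, and the sign of the current coordinate. The law is not $(i-1)$-wide. For arbitrary laws, this gives

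$$\mathbb E\min(1,|\xi|/s_i)^2\le\frac{8s_{i-1}^2}{s_i^2}+\frac{2\,\mathbb E(|\xi|-2s_{i-1})_+}{s_i}\le\frac8{\lambda^2}+\frac{2\epsilon}{s_1}=\frac{12}{\lambda^2}.$$

For light-tailed laws, $\mathbb E|\xi|\le2s_{i-1}+\epsilon\le4s_i/\lambda$, so $\mathbb E\xi^2/s_i^2\le32/\lambda^2$. In both cases we may take $I=32/\lambda^2$.

Apply Lemma 11 to each of the $kD$ signs, conditioning on the others. Since $n\le8kT/d_*$, (1) gives $\tau\le64\pi\sqrt k\,\Delta/\epsilon=1/(4k)$. The function $\psi_\sigma$ vanishes at the comparator's prediction. So the regret against $w^*$, averaged over the signs, is at least

$$\frac\Delta4(T-kDn\tau)\ge\frac{\Delta T}8.$$

Some fixed choice of signs attains this bound. ∎

### A.3 Proof of Lemma 3

The points $m\pm b$ lie in $[-1,1]$. If $a<3\epsilon$, this holds because $b=\epsilon$ and $|m|\le1-\epsilon$. Otherwise it holds because $b\le a/3$ and $\mathbb E(Y-m)_+=\mathbb E(m-Y)_+=a/2$. Thus $\hat G$ and $\hat J$ are unbiased for

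$$G=\frac{\ell(m+b)-\ell(m-b)}{2b},\qquad J=\frac{\ell(m+b)+\ell(m-b)}2-\ell(m)\in[0,b].$$

Let $h=\mathbb E_\xi\hat h$ and $z^*=y^*-m$.

The convex function $u(z)=\ell(m+z)-\ell(m)-Gz$ has $u(0)=0$ and $u(\pm b)=J$. Hence $u(z)\ge J|z|/b$ for $|z|\ge b$, and $u(z)\ge-J|z|/b$ for $|z|\le b$. In particular,

$$u(z)\ge\max\{-J,\ J(|z|/b-2)\}.$$

If $a\ge3\epsilon$, then $1/b\ge3/a$ and $\mathbb E_Yh(Y-m)=3J$. Therefore

$$\ell(m)-\ell(y^*)\le2J-h(z^*)=\mathbb E_Yh(Y-m)-h(z^*)-J.\tag{5}$$

If $a<3\epsilon$, then $b=\epsilon$, $h(z)=Gz$ and $\mathbb E_Yh(Y-m)=0$. Whenever $b=\epsilon$, we have

$$\ell(m)-\ell(y^*)\le-Gz^*+J\le-Gz^*-J+2\epsilon.\tag{6}$$

Finally, $\mathbb E_\xi\ell(y)-\ell(m)$ equals $J/2$ under $\pi_b$. Under the heavy law it is at most $\mathbb E|\xi|\le\frac\epsilon4(1+\log_2\lambda^2)\le L\epsilon$. Adding this cost to (5) or (6) proves the lemma. ∎

### A.4 Proof of Lemma 4

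We may assume $\Gamma,\kappa>0$. Let $Y(z)$ be the prediction of a minimizer of $\tilde F+\langle z,\cdot\rangle$. Let $y'$ be the prediction of a minimizer after $\phi(\langle\cdot,x\rangle)$ is added. The minimum value increases by at least

$$\phi(y')\ge\phi(Y(z))-\Gamma|y'-Y(z)|.$$

Put $y''=Y(z+2\Gamma x)$. Adding the optimality inequalities for $y'$ and $y''$ gives

$$2\Gamma(y''-y')\le\phi(y'')-\phi(y')\le\Gamma|y''-y'|,$$

so $y''\le y'$. By symmetry, $y'\le Y(z-2\Gamma x)$. The same argument with $\phi=0$ places $Y(z)$ between the same two numbers. It therefore suffices to bound $\Gamma Q$, where

$$Q=\mathbb E\big[Y(Z-2\Gamma x)-Y(Z+2\Gamma x)\big].$$

Let $v=2\Gamma\kappa$ and $\zeta=x^\top\Sigma^{-1}Z/\kappa\sim N(0,1)$. A Gaussian change of measure gives

$$Q=e^{-v^2/2}\,\mathbb E\big[(Y-m)(e^{-v\zeta}-e^{v\zeta})\big]\le2v\,\mathbb E\big[|Y-m|\,|\zeta|e^{v|\zeta|}\big].$$

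We apply Hölder's inequality with exponents $L/(L-1)$, $2L$ and $2L$. Since $|Y-m|\le2$ and $2/\bar a\le e^L$,

$$\|Y-m\|_{L/(L-1)}\le2^{1/L}\bar a^{1-1/L}\le e\bar a.$$

Also $\|\zeta\|_{2L}\le\sqrt{2L}$ and $\|e^{v|\zeta|}\|_{2L}\le\sqrt2\,e^{Lv^2}$. Thus $\Gamma Q\le8e\sqrt L\,\Gamma^2\kappa\bar a\,e^{Lv^2}$, and $8e<22$. ∎

### A.5 Proof of Lemma 5

We track $\Phi$. Initially $\Phi\ge-\sqrt d$, by taking $\theta=0$. At all times $\Phi\le F(w)+\mu/2$ for every $w\in B$, because $\Psi(F+\langle\theta,\cdot\rangle,\Sigma)\le F(w)+\langle\theta,w\rangle$.

**Covariance updates.** An iteration of Step 2 adds $\zeta'x/(4\sqrt L\kappa)$ to $Z$, where $\zeta'$ is an independent standard Gaussian. Keep $\theta$ fixed, and apply Lemma 4 conditionally on $\zeta'$ with $\phi(y)=\zeta'y/(4\sqrt L\kappa)$. The term $\mathbb E_Y\phi(Y)$ has mean zero, and $\mathbb E[\zeta'^2e^{\zeta'^2/4}]<3$. So $\Phi$ falls by at most

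$$\frac{5\bar a}{\sqrt L\kappa}\le\frac5{\sqrt L\eta}.$$

Each iteration multiplies $\det\Sigma$ by $1+1/(16L)$. It adds at most $T^2$ to the trace, since $\kappa>3\eta\epsilon\ge1/T$. After $M$ iterations in total,

$$\big(1+1/(16L)\big)^M\le(1+MT^2/d)^d,$$

which forces $M=O(dL^2)$. In particular, the loop terminates. By (1), the total fall is $O(dL^{3/2}/\eta)=O(L\epsilon T)$.

**Size of the estimates.** Let $q=\nu(b)$ and $\alpha=\min(\bar a/3,s_*)$.

- If $\nu=\pi_b$, then $q=1/4$. Moreover $\lambda b$ is either $s_*$ or a larger atom, so $\alpha\le\lambda b$.
- If $\nu$ is heavy, then $q=\epsilon/(8b)\ge1/(8\lambda^2)$. Either $2b$ is an atom, or it exceeds $\epsilon\lambda^2$, which is $s_*$ or an atom of a three-point law that was not chosen. In each case $\alpha\le2b$.

So in all cases

$$\frac1q\le8\lambda^2,\qquad\frac\alpha{qb}\le16\lambda^2,\qquad\frac{\alpha^2}{qb^2}\le32\lambda^2.\tag{7}$$

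The sum $V=\hat\ell_0+\hat\ell_b+\hat\ell_{-b}$ satisfies $V\le1/q$ and $\mathbb E_\xi V^2\le3/q$. Also $|\hat G|\le V/(2b)$ and $|\hat J|\le V$.

**Loss updates, Case 1: $\bar a\le3s_*$.** Keep $\theta$ fixed and apply Lemma 4 to $\phi(y)=\hat h(y-m)$. We may take $\Gamma=2V/b$, so that $\Gamma\bar a=6V\alpha/b$.

**Loss updates, Case 2: $\bar a>3s_*$.** Evaluate the new potential at $\theta'=\theta-\hat Gx$. Inside $\Psi$, the linear part of $\hat h$ then reduces to the constant $-\hat Gm$. By (2),

$$-\frac{\|\theta'\|^2}{2\mu}\ge-\frac{\|\theta\|^2}{2\mu}+\hat Gm-\frac{\hat G^2}{2\mu}.$$

So the linear part costs at most $\hat G^2/(2\mu)$. Here $\alpha=d^{-1/2}$, so (7) and (1) bound the mean of this cost by $12\lambda^2d/\mu=12\epsilon$. Apply Lemma 4 to the remaining part $\phi(y)=3\hat J|y-m|/\bar a$, for which we may take $\Gamma\bar a=3V$.

In both cases $\mathbb E_Y\phi(Y)=\mathbb E_Y\hat h(Y-m)$. By (7),

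$$\Gamma\bar a\le96\lambda^2,\qquad\mathbb E_\xi(\Gamma\bar a)^2=O(\lambda^2).$$

After Step 2 we have $\kappa\le\eta\bar a$, so $L\Gamma^2\kappa^2\le(96L\epsilon)^2\le1$. The error term in Lemma 4 therefore has mean $O(\sqrt L\,\eta\lambda^2)=O(L\epsilon)$.

Summing all changes of $\Phi$, and writing $F_{T+1}$ for the final $F$, we obtain

$$\mathbb E\sum_t\mathbb E_Y\hat h_t(Y_t-m_t)\le\mathbb EF_{T+1}(w)+\frac\mu2+\sqrt d+O(L\epsilon T).$$

Since $\sqrt d\le\mu=\epsilon T$, the lemma follows. ∎

### A.6 Proof of Theorem 6

From here on, $\epsilon$ is chosen afresh in each proof.

**Lower bound.** Fix $s$ with $D(s)\ge1$. Set

$$\epsilon=\min\{s,(s^pD(s)/T)^{1/(p+2)}\},\quad D=\min(D(s),T),\quad n=\lceil T/D\rceil,\quad\Delta=\frac\epsilon{32\pi}.$$

Then $\epsilon^{p+2}\le s^pD/T$. Draw a uniform path in a shattered tree of depth $D$.

If $p\ge1$ and the announced law has $\mathbb E|\xi|>\epsilon$, present $x_0$ with loss $|y|$. By Lemma 9, this round has expected regret at least $\epsilon/7$. Otherwise play a test round at the current node, and move down the path after $n$ such rounds. For $p=0$, write $m_t=0$ and $\xi_t=y_t$.

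In all cases Lemma 11 applies with $I=2(\epsilon/s)^p$, which gives $\tau\le8\pi\Delta/\epsilon=1/4$. We apply it at each depth, conditioning on the earlier signs and stopping the game on leaving the node. The predictor that realizes the path has $\psi_\sigma\le\Delta/16$ in every test round. So the average regret is at least

$$\frac\Delta4(T-Dn\tau)-\frac{\Delta T}{16}\ge\frac{\Delta T}{16}.$$

Take the supremum over $s$.

**Upper bound: choice of scale.** Choose $\epsilon=2^{-H}$ with $\max(\rho_p,1)<\epsilon T\le2\max(\rho_p,1)$. We may assume $H\ge1$, since otherwise the bound is trivial. For $s_i=2^{-i}$ and $1\le i\le H$, the definition of $\rho_p$ gives

$$D(s_i)\le T\epsilon^2(\epsilon/s_i)^p.\tag{8}$$

**Experts.** We use the construction of Ben-David et al. (2009) with the gapped dimension. Fix $s=s_i$ and a grid of spacing $s/8$ in $[-1,1]$.

An expert keeps a set $\mathcal V$, initially $\mathcal F$. On context $x$, let $\mathcal V_c=\{f\in\mathcal V:|f(x)-c|\le s/16\}$. By default, the expert predicts a grid point $\hat c$ that maximizes the dimension of $\mathcal V_c$, where the empty set has dimension $-1$. Each expert has a list of at most $D(s)$ exceptions $(t,c)$. At an exception it predicts $c$ and replaces $\mathcal V$ by $\mathcal V_c$.

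To track a given $f$, make an exception whenever $|f(x_t)-\hat c|>2s$, with $c$ the grid point nearest to $f(x_t)$. Then $|c-\hat c|\ge s$. The dimension of $\mathcal V$ must fall, since otherwise the trees for $\mathcal V_c$ and $\mathcal V_{\hat c}$ could be joined into a deeper one.

So some expert stays within $2s$ of $f$, and its prediction in round $t$ depends only on $f,x_1,\dots,x_t$. By (8), the number $N_i$ of experts satisfies

$$\ln N_i\le D(s_i)\ln(1+17T/s_i)=O\big(LT\epsilon^2(\epsilon/s_i)^p\big).$$

**The estimator.** Let $\mathcal Q=\{\pm2^{-i}:0\le i\le H\}$, so that $|\mathcal Q|=O(L)$. Round $u\in[-1,1]$ at random to a neighboring point of $\mathcal Q$, preserving its mean. Let $\Lambda_r(u)$ be the probability of the outcome $r$. This function is $2/|r|$-Lipschitz. Given a center $m$ and $\xi\sim\nu$, set

$$\hat h(z)=\frac{2\ell(\mathrm{clip}(m+\xi))}{\nu(\xi)}\Lambda_\xi\Big(\frac{z-m}2\Big),\qquad h(z)=2\sum_{r\in\mathcal Q}\Lambda_r\Big(\frac{z-m}2\Big)\ell(\mathrm{clip}(m+r)).$$

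We claim that for $z\in[-1,1]$,

$$2\ell\Big(\frac{m+z}2\Big)-4\epsilon\le h(z)\le\ell(m)+\ell(z)+4\epsilon.$$

If $|z-m|\ge2\epsilon$, the rounded points $m+r$ lie between $m$ and $z$ and have mean $(m+z)/2$. Convexity then gives both bounds. Otherwise the clipped points lie within $2\epsilon$ of $(m+z)/2$, and we also use the Lipschitz property.

If $m$ is the mean of a distribution $P$ of predictions, Jensen's inequality gives $\mathbb E_Ph\ge2\ell(m)-4\epsilon$. Hence

$$\max\{\ell(m),\tfrac12\mathbb E_Ph\}-\ell(z)\le\mathbb E_Ph-h(z)+8\epsilon.\tag{9}$$

**The cases $p=1,2$.** Put $\nu(r)=(\epsilon/|r|)^p/|\mathcal Q|$ for $|r|>\epsilon$, and split the remaining mass equally between $\pm\epsilon$. Then $\nu(r)\ge(\epsilon/|r|)^p/|\mathcal Q|$ for all $r\in\mathcal Q$, and $\mathbb E_\xi\hat h=h$. Also $\epsilon\le\mathbb E|\xi|\le2\epsilon$ and $\mathbb E|\xi|^p\le2\epsilon^p$. In particular, $\nu$ is light-tailed when $p=2$.

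Build a tree whose nodes at depth $i$ are tuples of experts at scales $s_1,\dots,s_i$. The root predicts $0$. A node at depth $i$ predicts the value of its last expert, clipped to within $6s_i$ of its parent's prediction. Along the path that tracks $f$, no clipping occurs. The leaves below any node of depth $i-1$ predict within an interval of length $24s_i$.

Each node of depth $i-1$ runs exponential weights over its children, with rate $\eta_i=\epsilon(\epsilon/s_i)^p/\sqrt L$. These weights define a distribution $P_t$ on the leaves, and $m_t$ is its mean prediction. A leaf's loss is $\hat h_t$ at its prediction. Any other node's loss is the weighted average of its children's losses.

The losses of siblings at depth $i$ then differ by at most

$$\omega_{t,i}=\frac2{\nu(\xi_t)}\min\Big(1,\frac{24s_i}{|\xi_t|}\Big).$$

Since $\min(1,u)^2\le u^p$,

$$\mathbb E\omega_{t,i}^2=O\Big(\sum_{r\in\mathcal Q}\frac{(s_i/|r|)^p}{\nu(r)}\Big)=O\big(L^2(s_i/\epsilon)^p\big).\tag{10}$$

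By the standard analysis with Hoeffding's lemma, the regret of every such node to every child is at most $\ln N_i/\eta_i+\frac{\eta_i}8\sum_t\omega_{t,i}^2$. This holds on every realization, and the bound has mean $O(L^{3/2}\epsilon T)$.

Sum along the path that tracks $f$, and let $z_t^*$ be the prediction of its leaf. Since $z_t^*$ is determined before $\xi_t$ is drawn,

$$\mathbb E\sum_t\big[\mathbb E_{P_t}h_t-h_t(z_t^*)\big]=O(L^{5/2}\epsilon T).$$

Now use (9), together with $|z_t^*-f(x_t)|\le2\epsilon$ and $\mathbb E|\xi_t|\le2\epsilon$.

**The case $p=0$.** Let $P_t$ be exponential weights on the experts at scale $\epsilon$, with mean prediction $m_t$. Use $\nu_t(r)=\mathbb E_{z\sim P_t}\Lambda_r((z-m_t)/2)$. Then $\hat h_t$ is nonnegative and unbiased at every expert's prediction. Moreover,

$$\mathbb E_\xi\ell_t(y_t)=\tfrac12\mathbb E_{P_t}h_t,\qquad \mathbb E_\xi\mathbb E_{P_t}\hat h_t^2\le4|\mathcal Q|.$$

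The second-order bound for exponential weights and (9) give regret $O(\sqrt{|\mathcal Q|T\ln N_H}+\epsilon T)=O(L\epsilon T)$. ∎

Corollary 7 follows because the supremum in $\rho_p$ is reached, up to constants, at $s\asymp1$ when $\gamma\le p$, and at $s\asymp T^{-1/(\gamma+2)}$ otherwise.

### A.7 Proof of Theorem 8

**Upper bound.** Use the algorithm for $p=1$. Let $z_t(v)$ be the prediction of leaf $v$, and add $|z_t(v)-z_{t-1}(v)|$ to that leaf's loss. This adds at most $48s_i$ to $\omega_{t,i}$, so (10) still holds. The tracking leaf moves at most $4\epsilon$ more than $f$ in each round. For the learner,

$$|y_t-y_{t-1}|\le|\xi_t|+|\xi_{t-1}|+\mathbb E_{P_t}|z_t-z_{t-1}|+\big|\mathbb E_{P_t}z_{t-1}-\mathbb E_{P_{t-1}}z_{t-1}\big|.$$

The first two terms have mean $O(\epsilon)$, and the third is part of the loss of the root.

For the last term, replace the old weights by the new ones, one level at a time. The weights over siblings at depth $i$ move by at most $\eta_i\omega_{t-1,i}$ in total variation. So the term is at most $\sum_i24s_i\eta_i\omega_{t-1,i}$, which has mean $O(\sqrt L\epsilon)$ by (10). The regret remains $O(L^{5/2}\epsilon T)$.

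**Lower bound.** Fix $s$ with $D(s)\ge1$. Let $\epsilon=\min\{s,(sD(s)/T)^{1/3}\}$ and

$$K=\lfloor\log_2T\rfloor+1,\qquad\Delta=\frac\epsilon{1000K^{3/2}},\qquad n=\min\Big\{T,\Big\lceil\frac{100s}{\epsilon^2\Delta}\Big\rceil\Big\}.$$

Follow a uniform path in a shattered tree for $\lfloor T/n\rfloor\le D(s)$ phases, spending $n$ rounds at each node. Any remaining rounds repeat the last context with zero loss.

Number the rounds of a phase $1,\dots,n$. Let $t'$ be $t$ with its lowest nonzero binary digit set to zero. At most $K$ such steps lead from any $t$ to $0$, and each integer lies in at most $K$ of the intervals $(t',t]$. With fresh copies $U_t$, set

$$O_0=0,\qquad O_t=O_{t'}+U_t/K,\qquad\ell_t=O_t+\psi_\sigma.$$

These losses are admissible and oblivious.

Condition on the earlier phases. Stop the transcript, before the loss is revealed, as soon as the learner's movement within the phase exceeds $n\Delta$. For $t'>0$, the new observation is equivalent to

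$$K\big(\ell_t(y_t)-\ell_{t'}(y_{t'})\big)=U_t+K\big(\psi_\sigma(y_t)-\psi_\sigma(y_{t'})\big).$$

By (3), the squared difference between its two possible shifts is at most $4K^2\Delta^2|y_t-y_{t'}|/s$. In each of the at most $K$ rounds with $t'=0$, it is at most $K^2\Delta^2$. So Lemma 10 applies with

$$S=K^3\Delta^2(4n\Delta/s+1)\le801\cdot10^{-6},$$

and gives $\tau\le1/4$.

Let $N^+$ and $N^-$ count the plays on the two sides of the midpoint, and set both to $n$ if the transcript was stopped. Apart from the offsets $O_t$, the learner pays at least $\Delta N^{-\sigma}/2$ in the phase. By (4), this has mean at least $3n\Delta/16$.

The comparator pays at most $n\Delta/16$ per phase, plus $2$ at each boundary between phases. If there is more than one phase, then $n\Delta\ge100$. So the regret is at least $n\Delta/10$ per phase, and at least $\Delta T/20$ in total. Take the supremum over $s$.

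**Linear predictors.** Basis vectors show that $D(s)\ge\min(d,\lfloor4/s^2\rfloor)$. Conversely, a shattered tree of depth $D$ gives $2^D$ parameters that are $7s/8$-separated, so $D=O(d\ln(2/s))$. Averaging over its paths gives

$$\frac{7sD}{16}\le\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|\le\sqrt D,$$

so $D=O(s^{-2})$. Substituting these bounds yields $\rho_1=\tilde\Theta(\min(d^{1/6}T^{2/3},T^{3/4}))$, attained up to logarithms at $s\asymp d_*^{-1/2}$. ∎
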